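# The iteration cost of sparsity in eigenvalue approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsified eigensolvers read only a few columns of a matrix at each iteration. The randomized subspace iteration of Greene, Webber, Berkelbach, and Weare forgoes two classical speedups: Krylov acceleration and the doubled convergence rate of the Rayleigh–Ritz estimator. We show that a small column budget forces both losses in the worst case. We consider $n\times n$ symmetric matrices with relative gap $\gamma$, a good trial subspace, and a 1-norm close to the dominant eigenvalues. For $\gamma\le 1/2$ and a small scaled error $\varepsilon$, the optimal number of iterations for an algorithm that reads $M$ columns has order
$$\frac{\log(1/\varepsilon)}{\sqrt\gamma}+\frac{\log^2(1/\varepsilon)}{\gamma\log M},$$
provided $M$ lies between a fixed polynomial in the problem parameters and $(\varepsilon\gamma n)^{1/3}$. For a fixed number of iterations and $n\to\infty$, the optimal convergence rate doubles when $M$ passes $n^{1/3}$ and does not improve again while $M=o(n)$. The lower bounds use sparse nonnegative matrices and, for $M$ below $n^{1/3}$, a trial vector that is constant on a large known set.

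**Key words.** eigenvalues, subspace iteration, randomized algorithms, Monte Carlo, lower bounds

**AMS subject classifications.** 65F15, 68W20, 65C05, 68Q17

## 1. Introduction

Eigenvalue problems in quantum chemistry and statistical physics can be too large for even one dense matrix–vector product. Sparsified iterations [4, 14, 21] handle them by multiplying the matrix only with sparse vectors, so that each iteration reads a limited number of columns. The columns within an iteration can be processed in parallel, but the iterations must be performed in sequence. It is therefore natural to ask how few iterations suffice.

Greene, Webber, Berkelbach, and Weare [11] extended these methods to the $k$ dominant eigenvalues of a matrix $\mathbf A$. They estimate eigenvalues by projecting the iterates onto a fixed trial matrix $\mathbf U$. For symmetric $\mathbf A$, their deterministic analysis [11, Proposition 5.1] bounds the error after $t$ iterations by a multiple of $R^t\tan^2\theta$. Here $R=1-\gamma$ is the ratio between the unwanted and wanted eigenvalues, and $\theta$ measures the quality of $\mathbf U$.

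With dense vectors, this bound can be improved in two ways [18]. The Rayleigh–Ritz estimator replaces $R^t$ by $R^{2t}$. Krylov methods replace $R$ by
$$\rho=\frac{R}{1+\sqrt{1-R^2}},\tag{1.1}$$
which is about $1-\sqrt{2\gamma}$ for small $\gamma$. Both possibilities are raised in [11]. Its Appendix C reports that the Rayleigh–Ritz estimator fails under sparsification, and it warns that the usual repair by independent replicas [17] can have a variance that grows with $n$. Its final section proposes sparsifying faster methods such as Jacobi–Davidson. The recent guarantee of Hajłasz, Musco, Weare, and Webber [12] for the truncated power method also takes order $\gamma^{-1}\log(1/\varepsilon)$ iterations.

This article determines how much of each improvement survives. We allow any algorithm that knows $\mathbf U$ and reads $M$ columns of $\mathbf A$ in $t$ batches. We work with symmetric matrices whose 1-norm is close to the dominant eigenvalues (Section 2), so that cancellation of signs is mild and a budget independent of $n$ is enough to reach any accuracy. There are two main results.

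First, acceleration requires exponentially many columns. Let $\gamma\le 1/2$, let $\varepsilon$ be small, and let $M$ lie between a fixed power of $k/(\varepsilon\gamma\tan\theta)$ and $(\varepsilon\gamma n)^{1/3}$. Theorem 5.5 shows that the optimal number of iterations for error $\varepsilon\gamma\tan^2\theta$ is
$$t^\star\asymp\frac{\log(1/\varepsilon)}{\sqrt\gamma}+\frac{\log^2(1/\varepsilon)}{\gamma\log M}.\tag{1.2}$$
When $M$ is polynomial in $1/\varepsilon$, this is the count $\gamma^{-1}\log(1/\varepsilon)$ of plain subspace iteration. Within the stated range, the Lanczos count requires $\log M\gtrsim\gamma^{-1/2}\log(1/\varepsilon)$.

Second, doubling the rate costs $n^{1/3}$ columns. Fix $t$ with $\rho^t\le1/2$ and let $n\to\infty$. Theorem 5.6 shows that, up to a factor $\mathcal O(t^2)$, the optimal error is
$$\rho^{t}\quad\text{if }1\ll M\ll n^{1/3},\qquad\qquad\rho^{2t}\quad\text{if }n^{1/3}\ll M\ll n.\tag{1.3}$$
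Thus no estimator restores the doubling with a budget independent of $n$. On the other hand, the doubling is cheaper than the $n^{1/2}$ samples that two delocalized replicas need in order to overlap.

To our knowledge, neither (1.2) nor (1.3) was known. Lower bounds for dense matrix–vector products scale as $\gamma^{-1/2}$ [19]. Lower bounds for local access to a matrix [1, 15] concern the total number of queries. Rounds of queries have been studied in property testing [6], but for different problems.

Several ingredients come from earlier work. Hiding the layers of a graph by random wiring and labeling follows Goldreich and Ron [10] and Childs et al. [8]. The contrast between diffusive walks and ballistic Chebyshev polynomials underlies the Carne–Varopoulos bound [7]. Our upper bounds use the random walks of von Neumann and Ulam [9], and Krylov postprocessing of Monte Carlo data appears in [3, 5]. The exponent $1/3$ arises from combining weighted and uniform samples, as it does in sum estimation [2, 16]. Dividing paths between two samplers is a form of multiple importance sampling [20].

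Section 2 defines the computational model. Section 3 constructs the hard matrices, and Section 4 describes the algorithm that matches the lower bounds. Section 5 contains the statements and proofs. Section 6 discusses their scope.

We use the following notation.

- Matrices and vectors are bold, and $|\mathbf A|$ and $|\mathbf x|$ denote entrywise absolute values.
- $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|\mathbf A\|_1$ is the largest absolute column sum.
- The eigenvalues of $\mathbf A$ are $\lambda_1\ge\dots\ge\lambda_n$.
- $T_s$ is the Chebyshev polynomial of degree $s$, and logarithms are natural.

## 2. Iterations with a column budget

Fix $0<R<1$, $0<\theta\le\pi/4$, and $\kappa\ge1$. An *admissible pair* consists of a symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ and a matrix $\mathbf U\in\mathbb R^{n\times k}$ with orthonormal columns that satisfy three conditions.

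- **(A1)** $\lambda_k\ge1$, and $|\lambda_j|\le R$ for $j>k$.
- **(A2)** Every nonzero vector in $\operatorname{range}[\mathbf U]$ makes an angle at most $\theta$ with the span of the first $k$ eigenvectors.
- **(A3)** $\|\mathbf A\|_1\le\beta$, where $\beta=R^{-\kappa}$.

Conditions (A1) and (A2) describe the gap and the angle that appear in [11, Proposition 5.1], after scaling. Condition (A3) limits the growth of Monte Carlo noise. Our lower bounds already hold for $\kappa=1$. We will often use the identities
$$R=\frac{2\rho}{1+\rho^2},\qquad\gamma=1-R=\frac{(1-\rho)^2}{1+\rho^2}.\tag{2.1}$$

A *$(t,M)$-algorithm* is given $\mathbf U$ and the parameters above, and it proceeds in $t$ rounds. In each round it chooses a set of indices, using earlier answers and its own randomness, and receives the corresponding columns of $\mathbf A$. It reads at most $M$ columns in total. Its memory and arithmetic are unrestricted.

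The algorithm has *accuracy* $\delta$ if, for every admissible pair, its outputs satisfy $\max_{j\le k}|\hat\lambda_j-\lambda_j|\le\delta$ with probability at least $2/3$. We write $e(t,M,n)$ for the infimum of the achievable accuracies.

Running the method of [11] for $t$ iterations with $m$ nonzeros per column gives a $(t,tmk)$-algorithm. The model also covers biased or deterministic compression, replicas, momentum, and diagonalization of selected submatrices.

## 3. A ring with hidden layers

Our hard matrix is the weighted adjacency matrix of a thick ring with one attractive region, called the well. Its dominant eigenvalue depends slightly on the length of the ring. An accurate algorithm must therefore measure this length.

Set
$$\tau=\min\Bigl\{\tan\theta,\frac R4\Bigr\},\qquad w=\Bigl\lceil\frac{4\rho^2}{(1-\rho^2)\tau^2}\Bigr\rceil,\qquad a=1-\frac{R\rho}{w}.$$
Since $\tau\le R/4\le\rho/2$, we have
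$$16\le\frac{4\rho^2}{(1-\rho^2)\tau^2}\le w\le\frac{17\rho^2}{4(1-\rho^2)\tau^2}.\tag{3.1}$$

Let $D\ge2$, and let $N=1$ or $N=wp^2$ for a positive integer $p$. The vertices consist of the well $W=\{1,\dots,N\}\times\{1,\dots,w\}$ and layers $V_0,\dots,V_D$ of $N$ vertices each. Vertices of $V_0\cup V_D$ are called *ports*, and those of the other layers are called *hidden*. Let $\mathbf u$ be the nonnegative unit vector that is constant on $W$ and zero elsewhere.

We need a symmetric doubly stochastic matrix $\mathbf S$ on $W$ with
$$\|\mathbf S-\mathbf u\mathbf u^*\|\le R/2.\tag{3.2}$$
For $N=1$, take $\mathbf S=\mathbf u\mathbf u^*$. Otherwise $|W|$ is a perfect square. On any square number of vertices, the Margulis–Gabber–Galil multigraph is 8-regular and has second adjacency eigenvalue at most $5\sqrt2$ [13, Theorem 8.2]. If $\mathbf G$ is its adjacency matrix, then a power of $(\mathbf I+\mathbf G/8)/2$ satisfies (3.2), with an exponent that depends only on $R$.

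The symmetric matrix $\mathbf A_D$ has three kinds of entries.

1. Its block on $W$ is $a\mathbf S$.
2. Each vertex $(i,c)\in W$ is joined with weight $R/(2w)$ to the $i$th vertex of $V_0$ and to the $i$th vertex of $V_D$.
3. Consecutive layers are joined by two uniformly random perfect matchings, all independent. Each matching edge has weight $R/4$, and parallel edges add.

The well and the ports receive fixed indices in $\{1,\dots,n\}$ that do not depend on $D$. So do $k-1$ isolated coordinates with diagonal entry $1$. The columns of $\mathbf U$ are $\mathbf u$ and these $k-1$ coordinate vectors.

The remaining $n'=n-(w+2)N-(k-1)$ indices form the *pool*. The hidden vertices are placed in the pool by a uniformly random injection, and unused indices have zero columns. The resulting matrix is nonnegative, and its number of nonzeros per column is bounded in terms of $R$ and $\theta$.

The construction has two effects. Explorations that start from the two ends of the ring are unlikely to meet, so one of them must travel all the way around. In addition, a hidden column does not show which neighbors lie ahead, so the exploration can only diffuse. Section 5.2 proves both assertions for adaptive algorithms.

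## 4. Filtered subspace iteration

Our upper bounds use the projected matrices $\mathbf C_i=\mathbf U^*\mathbf A^i\mathbf U$. Up to normalization, these are the matrices recorded by the deterministic iteration of [11]. We combine them by a time average with signed weights. For positive integers $r,s$ and $\ell=rs$, define the weights $c_i$ by
$$f(x)=\frac{1-T_s\bigl((x/R)^r\bigr)}{1-x/R}=\sum_{i=0}^{\ell-1}c_i\,(x/R)^i.\tag{4.1}$$
The weights are constant on $s$ blocks of length $r$. The choice $s=1$ gives equal weights, and $r=1$ gives full Chebyshev acceleration.

> **Algorithm 4.1** (Filtered subspace iteration)
>
> 1. **Input:** trial matrix $\mathbf U$ and positive integers $r,s,m$.
> 2. Compute estimates $\hat{\mathbf C}_0,\dots,\hat{\mathbf C}_\ell$ by one of the two rules below, and replace each by its symmetric part.
> 3. Form $\hat{\mathbf E}=\sum_{i<\ell}c_iR^{-i}\hat{\mathbf C}_i$ and $\hat{\mathbf F}=\sum_{i<\ell}c_iR^{-i}\hat{\mathbf C}_{i+1}$.
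> 4. **Return:** the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_k$ of $\hat{\mathbf F}\mathbf x=\hat\lambda\hat{\mathbf E}\mathbf x$, or arbitrary values if $\hat{\mathbf E}$ is not positive definite.

Both rules use independent walkers. By (A3), the matrix $\mathbf P=|\mathbf A|/\beta$ has row and column sums at most one. In each round, a walker at $x$ reads column $x$. It moves to $y$ with probability $\mathbf P_{yx}$ and dies with the remaining probability. Its *sign* is the product of the signs of the entries of $\mathbf A$ that it has crossed. A dead walker contributes zero to every score.

We describe the estimate of one entry $\mathbf u^*\mathbf A^i\mathbf v$, where $\mathbf u$ and $\mathbf v$ now denote any two columns of $\mathbf U$.

*The one-sided rule* takes $t$ rounds and covers $i\le t$. Start $m$ walkers at indices $x$ drawn with probabilities $\mathbf u_x^2$. A walker located at $y$ after $i$ steps scores $\mathrm{sign}\cdot\mathbf v_y/\mathbf u_x$. The estimate is $\beta^i$ times the mean score. All entries together require at most $kmt$ columns.

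*The two-sided rule* takes $t$ rounds and covers $i\le2t$. Write $i=i_1+i_2$ with $0\le i_1,i_2\le t$, and set $\eta=(nm)^{-1/2}$. The estimate is $\beta^i$ times the sum of the following two means. In each, "sign" is the product of the signs of two walkers.

- *Inward.* Start $m$ walkers from the distribution $\mathbf u_x^2$ and $m$ other walkers from the distribution $\mathbf v_y^2$. Run the two groups for $i_1$ and $i_2$ steps. A pair started at $(x,y)$ scores $\mathrm{sign}/(\mathbf u_x\mathbf v_y)$ if its walkers end at the same index and $|\mathbf u_x\mathbf v_y|\ge\eta$. Otherwise it scores zero. Take the mean over the $m^2$ pairs.
- *Outward.* Draw $m$ uniformly random indices. From each, run two walkers for $i_1$ and $i_2$ steps, ending at $x$ and $y$. The score is $n\cdot\mathrm{sign}\cdot\mathbf u_x\mathbf v_y$ if $|\mathbf u_x\mathbf v_y|<\eta$ and zero otherwise. Take the mean over the $m$ indices.

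Two inward groups per column of $\mathbf U$ and one outward sample serve all entries and all $i$. Hence this rule reads at most $4kmt$ columns.

## 5. Theoretical analysis

We first compute the spectrum of the ring (Section 5.1) and prove that its length is hard to measure (Section 5.2). We then bound the errors of the walkers and the filter (Sections 5.3 and 5.4). The two main theorems follow in Section 5.5.

### 5.1. Analysis of the ring

**Proposition 5.1.** *Every realization of $(\mathbf A_D,\mathbf U)$ is admissible with $\kappa=1$. Its largest eigenvalue $\lambda(D)$ does not depend on the matchings or the placement. If $\rho^D\le1/2$, then*
$$\lambda(D)-\lambda(2D+2)>\tfrac1{10}\gamma\tau^2\rho^D.\tag{5.1}$$

*Proof.* We may ignore the isolated coordinates and the zero columns. The column sums are $R$ on the layers and $1+R(1-\rho)/w$ on the well. By (2.1), (3.1), and $\tau\le\rho/2$,
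$$\frac{R(1-\rho)}{w}\le\frac{(1-\rho)(1-\rho^2)}{16}\le\frac{(1-\rho)^2}{8}\le\frac\gamma4.$$
Since $1+\gamma\le1/R$, this proves (A3).

Write $\mathbf A_D=\mathbf B+a\mathbf S$, and let $\mathbf I_W$ be the coordinate projection onto the well. By (3.2),
$$|\mathbf x^*(\mathbf A_D-a\mathbf u\mathbf u^*)\mathbf x|\le|\mathbf x|^*\bigl(\mathbf B+\tfrac R2\mathbf I_W\bigr)|\mathbf x|\le R\|\mathbf x\|^2.$$
The last step holds because the middle matrix is symmetric and nonnegative, with row sums $R$ or $R/w+R/2$. Thus $\mathbf A_D$ is a positive rank-one perturbation of a matrix of norm at most $R$. All its eigenvalues except the largest lie in $[-R,R]$.

Put $K=D+2$. Describe a vector that is constant on the well and on each layer by its values $\psi_0=\psi_K$ on $W$ and $\psi_j$ on $V_{j-1}$ for $0<j<K$. These vectors form an invariant subspace, on which
$$(\mathbf A_D\boldsymbol\psi)_0=a\psi_0+\frac R{2w}(\psi_1+\psi_{K-1}),\qquad(\mathbf A_D\boldsymbol\psi)_j=\frac R2(\psi_{j-1}+\psi_{j+1}).\tag{5.2}$$
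Take $\psi_j=(\rho^j+\rho^{K-j})/(1+\rho^K)$. By (2.1), $\mathbf A_D\boldsymbol\psi$ equals $\boldsymbol\psi$ on the layers. On the well it equals $1+\delta_K$, where
$$\delta_K=\frac Rw(\psi_1-\rho)=\frac{2(1-\rho^2)}{w(1+\rho^2)}\cdot\frac{\rho^K}{1+\rho^K}.$$
Moreover, (3.1) gives
$$\sum_{j=1}^{K-1}(\rho^j+\rho^{K-j})^2\le\frac{4\rho^2}{1-\rho^2}\le w\tau^2,\tag{5.3}$$
so $\|\boldsymbol\psi\|^2\le wN(1+\tau^2)$. The Rayleigh quotient of $\boldsymbol\psi$ bounds $\lambda(D)$ from below. The entrywise inequality $\mathbf A_D\boldsymbol\psi\le(1+\delta_K)\boldsymbol\psi$, with $\boldsymbol\psi$ positive, bounds it from above. Hence
$$1+\frac{\delta_K}{1+\tau^2}\le\lambda(D)\le1+\delta_K.\tag{5.4}$$
This proves (A1). It also shows that the dominant eigenvector lies in the invariant subspace, so $\lambda(D)$ is determined by (5.2).

Write $\lambda(D)=R(\zeta+\zeta^{-1})/2$ with $0<\zeta<\rho$. By the recurrence in (5.2), the dominant eigenvector is proportional to $(\zeta^j+\zeta^{K-j})/(1+\zeta^K)$. By (5.3), the squared tangent of its angle with $\mathbf u$ is at most $\tau^2$. This proves (A2).

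Finally, suppose $\rho^D\le1/2$ and put $x=\rho^K$. Then $\delta_{2K}/\delta_K=x(1+x)/(1+x^2)\le3/5$. Equations (2.1) and (3.1) give
$$\delta_K\ge\frac43\cdot\frac4{17}\cdot\frac{(1-\rho^2)^2}{1+\rho^2}\,\tau^2\rho^D\ge\frac{16}{51}\gamma\tau^2\rho^D.$$
Replacing $D$ by $2D+2$ replaces $K$ by $2K$. Since $\tau^2\le1/16$, (5.4) bounds the difference in (5.1) below by $(16/17-3/5)\delta_K$, which exceeds $\gamma\tau^2\rho^D/10$. ∎

### 5.2. Analysis of column queries

The next proposition contains all our lower bounds. Its three cases say that the algorithm cannot travel around the ring, cannot diffuse around it, or cannot reach its midpoint.

**Proposition 5.2.** *Let $D\ge2$ be an integer with $\rho^D\le1/2$, and put*
$$n_0=k+2\cdot10^5\,(w+MD)(w+M^2).$$
*Suppose that one of the following conditions holds:*

1. *$n\ge n_0$ and $D\ge t+1$;*
2. *$n\ge n_0$ and $D\ge5+\sqrt{18\,t\log(40M)}$;*
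3. *$n\ge k+w+40MD$ and $D\ge2t+1$.*

*Then no $(t,M)$-algorithm has accuracy $\gamma\tau^2\rho^D/20$.*

*Proof.* Call the record of queries and answers the *transcript*. By (5.1), an algorithm with this accuracy distinguishes $\mathbf A_D$ from $\mathbf A_{2D+2}$ with success probability at least $2/3$ under each. For some fixed value of its internal randomness, the two transcript laws then have total variation distance at least $1/3$. We show that this distance is at most $1/5$ for every deterministic algorithm.

Let $d\in\{D,2D+2\}$, so $d\le3D$. Only the matching edges are unknown. We may therefore assume that the algorithm queries only ports and pool indices and never repeats a query.

In cases 1 and 2, take the least $N=wp^2$ with $N\ge480M^2$. Then $N\le960M^2+2w$, and $n\ge n_0$ implies
$$n'-4M\ge120MDN.\tag{5.5}$$

*Step 1: the explored graph is a forest.* We reveal the matchings and the placement only as needed. An index is *touched* once it has been queried or named in an answer. All the queries of a round become touched at the start of that round.

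At that moment, each previously untouched port among the queries becomes a *root*. Each previously untouched pool index among them is a *blind query*, and we reveal whether it is occupied. We then process the queried vertices one at a time. At each, we expose the remaining matching edges in a uniformly random order and report the indices of their endpoints in that order. Say that a *failure* occurs if a blind query is occupied or if an exposed edge leads to a touched vertex.

Until the first failure, each query exposes at most three edges, and at most $4M$ indices are touched. Given the past, the unplaced hidden vertices are uniformly placed among the untouched pool indices. A blind query therefore fails with probability at most $dN/(n'-4M)$.

The endpoint of an exposed edge is uniform among the vertices of the target layer not yet covered by that matching. These include all the untouched vertices of the layer, so the exposure fails with probability at most $4M/N$. If it does not fail, the new index is uniform among the untouched indices of $V_0$, of $V_d$, or of the pool, according to the target layer. By (5.5), the total failure probability is at most
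$$\frac{12M^2}{N}+\frac{MdN}{n'-4M}\le\frac1{20}.$$

Consequently, we can couple the true process with the following *forest model* $\mathcal F_d$ so that the transcripts agree with probability at least $19/20$. Each node has a height, which counts layers from the port layer of its root. The *step* of a child is its height minus the height of its parent.

- A blind query returns a zero column.
- A root has height $0$ and has two children of height $1$.
- A queried nonroot node with step $\xi$ and height strictly between $0$ and $d$ has three children. Their steps are $\xi,\xi,-\xi$ in uniformly random order.
- A queried nonroot node with step $\xi$ and height $0$ or $d$ has one child, with step $-\xi$.
- Each child receives a uniformly random untouched index. The index comes from the port layer of the root at height $0$, from the opposite port layer at height $d$, and from the pool otherwise.

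The algorithm sees the indices but not the heights.

*Step 2: case 1.* A node queried in round $i$ is a root or was named in an earlier round. By induction, every node named by the end of round $i$ is at most $i$ edges from its root. If $D\ge t+1$, no node reaches height $D$. Hence $\mathcal F_D$ and $\mathcal F_{2D+2}$ have the same transcript law, and the true transcript laws are at distance at most $1/10$.

*Step 3: case 2.* The algorithm can learn about heights by observing which branches return to a port. To control this, we compare with a model in which high branches never return.

Put $h=\lfloor D/2\rfloor$. An *entrance* is a node of height $h$ that has no earlier ancestor of height $h$. Entrances and all their descendants are called *deep*. Define $\mathcal F_*$ by the rules above, with one change. Every deep node receives a pool index and, when queried, has three children with steps $\xi,\xi,-\xi$ in random order, whatever its height. Deep heights may thus be any integers. All other nodes have heights in $[0,h-1]$, so $\mathcal F_*$ is the same for both values of $d$.

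Run $\mathcal F_d$ and $\mathcal F_*$ with the same random choices. They agree until a deep node receives height $0$ or $d$. Since $d\ge2h$, the parent of the first such node is a queried deep node whose height differs from $h$ by at least $h-1$. We bound the probability that $\mathcal F_*$ contains a queried node of this kind.

In $\mathcal F_*$, the random orders of steps at deep nodes have no effect on the transcript. We may therefore draw them after the algorithm has finished. Condition on all the other randomness, and fix one of the at most $M$ queried deep nodes. The steps $\xi_1,\dots,\xi_l$ from its entrance, where $l\le t$, form a Markov chain started from $\xi_0=1$. Each step repeats the previous one with probability $2/3$, so its conditional mean is $\xi_{i-1}/3$. Thus
$$Z=\sum_{i=1}^l\Bigl(\xi_i-\frac{\xi_{i-1}}3\Bigr)=\frac23\sum_{i=1}^l\xi_i+\frac{\xi_l-\xi_0}3$$
is a sum of martingale differences, each with conditional range of length $2$. The Azuma–Hoeffding inequality gives $\Pr\{|Z|\ge x\}\le2e^{-x^2/(2t)}$.

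If $|\sum_i\xi_i|\ge h-1$, then $|Z|\ge\frac23(h-2)\ge(D-5)/3$. A union bound shows that $\mathcal F_d$ and $\mathcal F_*$ disagree with probability at most
$$2M\exp\Bigl(-\frac{(D-5)^2}{18t}\Bigr)\le\frac1{20}.$$
Each true transcript law is therefore within $1/10$ of the law for $\mathcal F_*$, and the two are within $1/5$ of each other.

*Step 4: case 3.* Take $N=1$, so that the layers form a path between two ports. Some blind query is occupied with probability at most $3MD/(n'-4M)\le1/10$. Unless this happens, each round advances at most one vertex from each port. The algorithm sees only the layers $1,\dots,t$ and $d-t,\dots,d-1$, which are disjoint because $d\ge2t+1$. Each newly named vertex has a uniformly random untouched pool index. This description does not involve $d$, so the transcript laws are within $1/5$. ∎

The argument extends to several variants of the problem. The diagonal of $\mathbf A_D$ is fixed, so it may be given to the algorithm for use in a preconditioner. The positive definite matrix $(\mathbf I+\mathbf A_D)/2$ is equally hard, with half the eigenvalue separation.

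The trial vector can also be made a single coordinate vector, if we give up (A3) and allow one dense column. Replace the well by one vertex with diagonal entry $a$, joined to every port with weight $R/(2\sqrt{wN})$. If this vertex carries the value $\sqrt{wN}\,\psi_0$, then (5.2) and all norms on the invariant subspace are unchanged. The off-diagonal part maps the positive vector $\psi\equiv1$ to at most $R$ times itself, so its norm is at most $R$. Hence (A1), (A2), (5.1), and the proof above still hold.

### 5.3. Analysis of the walkers

**Proposition 5.3.** *Under (A3), the estimates in Section 4 are unbiased and satisfy*
$$\mathrm E\|\hat{\mathbf C}_i-\mathbf C_i\|_{\mathrm F}^2\le\sigma^2\beta^{2i}.\tag{5.6}$$
*For the one-sided rule, $\sigma^2=k^2/m$. For the two-sided rule, $\sigma^2=2k^2\bigl(1/m+\sqrt{n/m^3}\bigr)$.*

*Proof.* Divide $\mathbf A$ by $\beta$, so that $\mathbf P=|\mathbf A|$ and $\|\mathbf P\|\le1$. Taking symmetric parts does not increase the Frobenius error, so it suffices to treat one entry.

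For a path $\pi=(x_0,\dots,x_i)$, let $\mathbf A(\pi)$ and $\mathbf P(\pi)$ be the products of the entries along it. Put $g(\pi)=\mathbf u_{x_0}\mathbf v_{x_i}$. Then
$$\mathbf u^*\mathbf A^i\mathbf v=\sum_\pi g(\pi)\mathbf A(\pi),\qquad\sum_\pi|g(\pi)|\,\mathbf P(\pi)=|\mathbf u|^*\mathbf P^i|\mathbf v|\le1.\tag{5.7}$$

A one-sided walker follows $\pi$ with probability $\mathbf u_{x_0}^2\mathbf P(\pi)$. Its score is therefore unbiased, and its second moment is at most $\sum_{x,y}(\mathbf P^i)_{yx}\mathbf v_y^2\le1$. This proves the first claim.

An inward pair traces $\pi$ with probability $g(\pi)^2\mathbf P(\pi)$. An outward pair traces it with probability $\mathbf P(\pi)/n$. Both statements use the symmetry of $\mathbf P$. The inward score $X$ and the outward score $Y$ therefore have means equal to the parts of the first sum in (5.7) with $|g|\ge\eta$ and $|g|<\eta$, respectively. This proves unbiasedness. The second relation in (5.7) gives
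$$\mathrm EX^2=\sum_{|g(\pi)|\ge\eta}\mathbf P(\pi)\le\frac1\eta,\qquad\mathrm EY^2=n\sum_{|g(\pi)|<\eta}g(\pi)^2\mathbf P(\pi)\le n\eta.$$

Condition on the first walker of an inward pair, and suppose it travels from $x$ to $y$. The conditional mean of $X$ has magnitude at most $(\mathbf P^{i_2}|\mathbf v|)_y/|\mathbf u_x|$. The second moment of this conditional mean is at most
$$\sum_{x,y}(\mathbf P^{i_1})_{yx}\,(\mathbf P^{i_2}|\mathbf v|)_y^2\le1.$$
The same bound holds when we condition on the second walker.

Two inward scores are independent unless they share a walker, and their covariance is at most $1$ if they share exactly one. The variance of the full estimate is thus at most
$$\frac2m+\frac1{\eta m^2}+\frac{n\eta}m=\frac2m+2\sqrt{\frac n{m^3}}.\qquad∎$$

### 5.4. Analysis of the filter

The deterministic part of the next proof adapts the min–max argument of [11, Proposition 5.1], with $f(\mathbf A)$ in place of a power of $\mathbf A$.

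**Proposition 5.4.** *Let $(\mathbf A,\mathbf U)$ be admissible, and suppose (5.6) holds for $i\le\ell=rs$. Define $z=s\operatorname{arccosh}(R^{-r})$ and*
$$b=\frac{(\kappa+1)\beta}{R}\cdot\frac{1+z^2/2}{\cosh z-1}\,\gamma\tan^2\theta,\qquad\nu=\frac{24\gamma\,\ell\,3^s(\beta/R)^\ell\,\sigma}{\cosh z-1}.$$
*Then $z^2\ge2\gamma rs^2$. If $\nu\le1$, Algorithm 4.1 satisfies $\max_{j\le k}|\hat\lambda_j-\lambda_j|\le b+\nu$ with probability at least $2/3$.*

*Proof.* The inequality $\cosh x\le e^{x^2/2}$ gives $z^2\ge2rs^2\log(1/R)\ge2\gamma rs^2$.

On $[-1,1]$ we have $|T_s|\le1$ and $|T_s'|\le s^2$. Hence, for $|x|\le R$,
$$0\le f(x)\le rs^2,\qquad(R-x)f(x)\le2R.$$
Since $\lambda_j\le\beta$ and $\beta-R\le(\kappa+1)\beta\gamma$, it follows that
$$(\lambda_j-x)f(x)\le2R+(\beta-R)rs^2\le(\kappa+1)\beta(1+z^2/2),\qquad|x|\le R.\tag{5.8}$$
The function $y\mapsto T_s(y^r)$ is convex on $[1,\infty)$, so $f$ is nondecreasing on $[R,\infty)$. Also $f(1)=R(\cosh z-1)/\gamma$.

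Let $\mathbf E=\mathbf U^*f(\mathbf A)\mathbf U$ and $\mathbf F=\mathbf U^*\mathbf Af(\mathbf A)\mathbf U$. The matrix $f(\mathbf A)$ is positive semidefinite, and (A2) gives
$$\mathbf E\succeq f(1)\cos^2\theta\,\mathbf I\succeq\mu\mathbf I,\qquad\mu=f(1)/2.\tag{5.9}$$
The eigenvalues $\Lambda_1\ge\dots\ge\Lambda_k$ of the pencil $(\mathbf F,\mathbf E)$ are the Ritz values of $\mathbf A$ on the range of $f(\mathbf A)^{1/2}\mathbf U$. Therefore $\Lambda_j\le\lambda_j$.

For the reverse bound, consider the vectors in $\operatorname{range}[\mathbf U]$ that are orthogonal to eigenvectors $j+1,\dots,k$. They form a subspace of dimension at least $j$. For a unit vector $\mathbf x$ in it, the first $j$ eigenvectors contribute nonpositive terms to $\mathbf x^*(\lambda_j\mathbf I-\mathbf A)f(\mathbf A)\mathbf x$. By (5.8) and (A2), the remaining terms total at most $(\kappa+1)\beta(1+z^2/2)\sin^2\theta$. Divide by $\mathbf x^*f(\mathbf A)\mathbf x\ge f(1)\cos^2\theta$ and apply the min–max principle. This gives
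$$0\le\lambda_j-\Lambda_j\le b.$$

It remains to bound the sampling error. By the Chebyshev recurrence, the absolute values of the coefficients of $T_s$ sum to at most $3^{s-1}$. Each $c_i$ is a partial sum of the coefficients of $1-T_s(y^r)$, so $|c_i|\le3^s$. Put $\Delta=\|\hat{\mathbf F}-\mathbf F\|+\beta\|\hat{\mathbf E}-\mathbf E\|$. By (5.6),
$$\mathrm E\Delta\le2\ell\,3^s\sigma\beta(\beta/R)^{\ell-1}=\mu\nu/6.$$

By Markov's inequality, $\Delta\le\mu\nu/2$ with probability at least $2/3$. On this event, $\hat{\mathbf E}\succeq(\mu/2)\mathbf I$. Every Rayleigh quotient of $(\mathbf F,\mathbf E)$ has magnitude at most $\beta$, so for all $\mathbf x\ne\mathbf 0$,
$$\left|\frac{\mathbf x^*\hat{\mathbf F}\mathbf x}{\mathbf x^*\hat{\mathbf E}\mathbf x}-\frac{\mathbf x^*\mathbf F\mathbf x}{\mathbf x^*\mathbf E\mathbf x}\right|\le\frac{\Delta}{\mu/2}\le\nu.$$
The min–max principle now gives $|\hat\lambda_j-\Lambda_j|\le\nu$. ∎

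No separation among the first $k$ eigenvalues is required. For a fixed degree $\ell$, the exponent in the bias satisfies $z\ge\sqrt{2\gamma\ell s}$, while the weights can grow as $3^s$. A budget of $M$ columns therefore supports $s$ of order $\log M$. This matches the diffusive distance $\sqrt{t\log M}$ in Proposition 5.2.

### 5.5. Optimal iteration counts and rates

**Theorem 5.5.** *For each $\kappa\ge1$ there is $\varepsilon_0>0$ with the following property. Let $1/2\le R<1$ and $0<\varepsilon\le\varepsilon_0$, and put*
$$L=\log(1/\varepsilon),\qquad Q=\frac{k}{\varepsilon\gamma\tan\theta}.$$
*Suppose $Q^{100\kappa}\le M\le(\varepsilon\gamma n)^{1/3}$. Let $t^\star$ be the least $t$ for which some $(t,M)$-algorithm has accuracy $\varepsilon\gamma\tan^2\theta$. Then*
$$c\Bigl(\frac L{\sqrt\gamma}+\frac{L^2}{\gamma\log M}\Bigr)\le t^\star\le C\Bigl(\frac L{\sqrt\gamma}+\frac{L^2}{\gamma\log M}\Bigr),$$
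*where $c,C>0$ are absolute constants.*

*Proof.* We take $\varepsilon_0\le e^{-30}$.

*Lower bound.* Put $\varphi=\log(1/\rho)$. Since $\cosh\varphi=1/R$ and $R\ge1/2$, we have $\sqrt{2\gamma}\le\varphi\le2\sqrt\gamma$. We also have $\tau\ge(\tan\theta)/8$. Choose $D=\lfloor L/(2\varphi)\rfloor$. Then
$$D\ge10,\qquad\frac L{8\sqrt\gamma}\le D\le\frac L{\sqrt\gamma},\qquad\sqrt\varepsilon\le\rho^D\le\frac12.$$
In particular,
$$\frac{\gamma\tau^2\rho^D}{20}\ge\frac{\sqrt\varepsilon}{1280}\,\gamma\tan^2\theta>\varepsilon\gamma\tan^2\theta.$$

By (3.1) and $1-\rho^2\ge\gamma$, we have $w\le272/(\gamma\tan^2\theta)\le M$. Therefore
$$n_0\le10^6DM^3\le\frac{M^3}{\varepsilon\gamma}\le n.$$
For an algorithm with the required accuracy, the conditions on $D$ in cases 1 and 2 of Proposition 5.2 must both fail. Thus
$$t\ge D\qquad\text{and}\qquad t>\frac{(D-5)^2}{18\log(40M)}\ge\frac{D^2}{72\log(40M)}.$$
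These two inequalities give the lower bound.

*Upper bound.* Apply Algorithm 4.1 with the one-sided rule and
$$s=\min\Bigl\{\Bigl\lceil\frac L{\sqrt\gamma}\Bigr\rceil,\Bigl\lfloor\frac{\log M}8\Bigr\rfloor\Bigr\},\qquad r=\Bigl\lceil\frac{2L^2}{\gamma s^2}\Bigr\rceil,\qquad m=\Bigl\lfloor\frac M{k\ell}\Bigr\rfloor.$$
The number of rounds is $\ell=rs\le s+2L^2/(\gamma s)$, which has the claimed order. Proposition 5.4 gives $z\ge2L$. If $\varepsilon_0$ is small enough in terms of $\kappa$, it follows that $b\le\frac12\varepsilon\gamma\tan^2\theta$.

Since $\log M\ge100L$, we have $s\ge L$, and hence $\gamma\ell\le4L$. Using $1/R\le e^{2\gamma}$, we obtain
$$\ell\le Q,\qquad(\beta/R)^\ell\le Q^{8(\kappa+1)},\qquad3^s\le M^{1/4},\qquad\sigma\le\sqrt2\,Q^2M^{-1/2}.$$
Since $\cosh z-1\ge1$, these estimates give
$$\nu\le34\gamma\,Q^{8\kappa+11}M^{-1/4}\le34\gamma\,Q^{-6}\le\tfrac12\varepsilon\gamma\tan^2\theta.$$
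Proposition 5.4 completes the proof. ∎

For example, a budget $M=\varepsilon^{-q}$ in this range forces $t^\star\ge cL/(q\gamma)$. At such a budget, the dependence on the gap in [11, Proposition 5.1] can be improved by at most a factor of order $q$. The exponent $100\kappa$ has not been optimized, and Proposition 5.2 needs no lower restriction on $M$.

Theorem 5.5 does not resolve constant factors in the number of iterations. The next theorem identifies the exact exponential rate when the budget is large compared with $t$.

**Theorem 5.6.** *Fix $k,R,\theta,\kappa$. There are constants $c,C>0$, depending only on $R,\theta,\kappa$, such that the following holds for each fixed $t$ with $\rho^t\le1/2$ and each sequence of budgets $M=M(n)$.*

1. *If $M\to\infty$ and $M/n^{1/3}\to0$, then for all sufficiently large $n$,*
$$c\rho^t\le e(t,M,n)\le Ct^2\rho^t.$$
2. *If $M/n^{1/3}\to\infty$ and $M/n\to0$, then for all sufficiently large $n$,*
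$$c\rho^{2t}\le e(t,M,n)\le Ct^2\rho^{2t}.$$

*Proof.* For the first lower bound, use case 1 of Proposition 5.2 with $D=t+1$, noting that $n_0=\mathcal O(M^3)=o(n)$. For the second, use case 3 with $D=2t+1$. Both give $c=\gamma\tau^2\rho/20$.

For the upper bounds, take $r=1$ and $m=\lfloor M/(4kt)\rfloor$. In the first regime, use the one-sided rule with $s=\ell=t$. In the second, use the two-sided rule with $s=\ell=2t$. In both, Proposition 5.3 gives $\sigma\to0$, so $\nu\to0$ as $n\to\infty$. Moreover, $z=\ell\log(1/\rho)$, and
$$\cosh z-1=\frac{(1-\rho^\ell)^2}{2\rho^\ell}\ge\frac1{8\rho^\ell}.$$
Hence $b\le8(\kappa+1)(\beta/R)(1+z^2/2)\,\gamma\tan^2\theta\,\rho^\ell$, and Proposition 5.4 gives the result. ∎

When $R\le1/2$, we have $\rho>R^2$. In that case no algorithm with $o(n^{1/3})$ columns attains even the rate $R^{2t}$ of unaccelerated subspace iteration with the Rayleigh–Ritz estimator.

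## 6. Discussion

The projected estimator of [11] was adopted for its stability under random perturbations, at the price of a slower deterministic rate. Our results show how much of that price can be recovered for admissible pairs. Signed time averaging of the projected matrices improves $R^t$ to $\rho^t$, but the full improvement needs exponentially many samples. Below $n^{1/3}$ columns, no other use of the matrix gives a better exponential rate. Above this threshold, adding uniformly started walkers to the replicas gives $\rho^{2t}$.

These conclusions have three limitations. First, they concern worst-case inputs accessed through columns. In cases 1 and 2 of Proposition 5.2, the dominant eigenvector is spread over at least order $M^2$ coordinates. The results therefore do not exclude acceleration for compressible eigenvectors as in [12], or for methods that exploit a formula for the matrix entries. Second, the upper bounds use independent walkers and assume (A3). They are not error bounds for pivotal compression, and we have not tested them numerically. Third, the constants in Theorem 5.5 are not sharp.

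Two questions remain open. One is the sharp constant in the term $L^2/(\gamma\log M)$. The other is whether this term persists for all budgets up to $n^{1-\delta}$, for fixed $\delta>0$. In that range an algorithm can compare distant parts of a graph through collisions, and the forest approximation in Proposition 5.2 no longer applies.
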